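# Optimal Private Low-rank Factorization at Every Unitarily Invariant Level of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the accuracy of differentially private rank-$k$ factorization of an $m\times n$ matrix depends on the granularity of privacy. Call two matrices neighboring if their difference lies in the unit ball of a given unitarily invariant norm. Let $\Delta_k$ be the largest Frobenius norm of a matrix of rank at most $k$ in that ball.

1. We give a polynomial-time $(\varepsilon,\delta)$-private algorithm that outputs the exact truncated singular value decomposition of a matrix within spectral distance $O(\Delta_k\sqrt{m+n}\,\ln(1/\delta)/\varepsilon)$ of the input. No spectral gap is assumed. For every such level of privacy, its additive error is optimal in all unitarily invariant norms simultaneously, up to a factor $O(\ln(1/\delta))$.

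2. We then study the turnstile model.

   (a) The same additive Frobenius error, with multiplicative error $1+\alpha$, is attained in one pass and $\widetilde O((m+n)k/\alpha)$ space. This matches the non-private space bound up to logarithmic factors.

   (b) A linear sketch that does this must, in general, be kept secret. We determine the tradeoff between dimension and error for public sketches under every Schatten norm. For spectral-norm neighbors and $m=n$, a public sketch needs $\widetilde\Omega(n^2)$ measurements to match a secret sketch with $\widetilde O(nk)$.

## 1 Introduction

A private matrix factorization must hide each person's contribution to the matrix, so its cost depends on what a contribution may look like. Upadhyay [Upa16] studied two levels of privacy in the turnstile model. Under $\mathsf{Priv}_1$ a contribution is a rank-one matrix of unit norm. Under $\mathsf{Priv}_2$ it is any matrix of unit Frobenius norm. Although the second level is much stronger, he obtained additive error about $\sqrt{k(m+n)}$ under both.

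His motivating example is a graph of career moves in which each person divides one unit of weight among several edges. Consider two variants without this normalization.

**Example 1.** Every move has weight one, and each person contributes a directed path with $r$ edges.

**Example 2.** Each person contributes a covariance matrix of spectral norm one that is spread evenly over $r$ directions.

In both cases a contribution has spectral norm $1$ and Frobenius norm $\sqrt r$. An algorithm for $\mathsf{Priv}_2$ must multiply its noise by $\sqrt r$, and $r$ can be as large as the dimension. We ask how far privacy can be strengthened before the error has to grow, how fast it grows afterwards, and whether a streaming algorithm pays more than an offline one. We answer these questions for every unitarily invariant norm.

### 1.1 Problem Description

**Granularity of privacy.** Fix a unitarily invariant norm $\|\cdot\|_{\rm pr}$ with $\|e_1e_1^T\|_{\rm pr}=1$. Matrices $A,A'$ are neighboring if $\|A-A'\|_{\rm pr}\le1$. The nuclear norm covers $\mathsf{Priv}_1$, the Frobenius norm gives $\mathsf{Priv}_2$, and the spectral norm gives the level of Kapralov and Talwar [KT13].

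Write $[A]_k$ for a rank-$k$ truncated singular value decomposition (SVD) of $A$. Define
$$\|E\|_{(k)}=\|[E]_k\|_F,\qquad \Delta_k=\max_{\|E\|_{\rm pr}\le1}\|E\|_{(k)},\qquad \Delta_F=\max_{\|E\|_{\rm pr}\le1}\|E\|_F .$$
For the Schatten-$p$ norm with $p\ge2$, we have $\Delta_k=k^{1/2-1/p}$ and $\Delta_F=\min\{m,n\}^{1/2-1/p}$. For $p\le2$ both equal $1$.

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(A)\in S]\le e^\varepsilon\Pr[\mathcal M(A')\in S]+\delta$ for all neighbors $A,A'$ and all events $S$.

**Problem 1.** Given a second unitarily invariant norm $\|\cdot\|_{\rm err}$, privately output the SVD of a matrix $M$ of rank at most $k$ such that, with probability at least $9/10$,
$$\|A-M\|_{\rm err}\le(1+\alpha)\|A-[A]_k\|_{\rm err}+\gamma .$$

We prove a stronger guarantee. Below, $\|\cdot\|$ is the spectral norm.

**Definition 2.** A factorization $U\Theta V^T$ has *backward error* at most $\nu$ for $A$ if it is a rank-$k$ truncated SVD of some $A+F$ with $\|F\|\le\nu$.

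**The turnstile model.** The matrix arrives as a sequence of additive updates to its entries. Entries are multiples of $1/W$ and have magnitude at most $W$ throughout. Two streams are neighboring if their final matrices are, and privacy concerns the final output. Space is measured in words and includes stored randomness and decoding. As in [Upa16], linear algebra on the sketches and the sampling of fresh noise use real arithmetic. The notation $\widetilde O$ hides powers of $\log((m+n)W/(\alpha\varepsilon\delta))$.

### 1.2 Our Contributions and Technical Overview

**1. The optimal error at every level.**

**Theorem** (informal statement of Theorems 11 and 15). *For every pair of unitarily invariant norms, the optimal additive error in Problem 1 is*
$$\frac{\Delta_k\sqrt{m+n}}{\varepsilon}\,\|I_k\|_{\rm err}$$
*up to a factor $O(\ln(1/\delta))$. One polynomial-time algorithm attains it with $\alpha=0$ for all error norms at once. The lower bound holds for every $\alpha$.*

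Thus only the $k$ largest singular values of a contribution matter. In particular, the ball $\{\|E\|_{(k)}\le1\}$ is essentially the largest level of privacy that costs no more than $\mathsf{Priv}_1$. It contains matrices of Frobenius norm $\sqrt{\min\{m,n\}/k}$.

The difficulty is that the top singular subspace is unstable without a spectral gap. We split the spectrum at a private threshold near $\sigma_{k+1}(A)$. The excess over the threshold has rank at most $k$ and Frobenius sensitivity $O(\Delta_k)$. Arbitrarily many singular values may lie near the threshold, and we select $k$ directions among them by applying a resolvent to a secret Gaussian matrix. The two pieces give vectors within a constant angle of a correct answer. One noisy step of inverse iteration then gives the required backward error.

**2. One pass in nearly optimal space.**

**Theorem** (informal statement of Theorem 12). *At every level, Problem 1 in the Frobenius norm can be solved in the turnstile model in $\widetilde O((m+n)k/\alpha)$ space with $\gamma=O(\Delta_k\sqrt{k(m+n)}\ln(1/\delta)/\varepsilon)$.*

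An ordinary sketch can move the entire Frobenius mass of a contribution into the directions being estimated. We instead use a secret sketch to sample, implicitly, the input plus independent Gaussian noise. Adding such noise leaves differences between inputs unchanged. A smooth singular value threshold then produces a matrix of rank $O(k/\alpha)$ while increasing the distance between neighbors by only a constant factor.

**3. Secrecy of the sketch is necessary.**

**Theorem** (informal statement of Theorem 16). *For $m=n$ and every Schatten privacy norm, the optimal additive Frobenius error of a public linear sketch of dimension $s\ge\widetilde\Omega(nk)$ is $\widetilde\Theta\big(\sqrt{kn}\,(\Delta_k+\Delta_F\sqrt{kn/s})/\varepsilon\big)$.*

At the smallest dimension, public sketches pay $\Delta_F$ and secret sketches pay $\Delta_k$.

#### 1.2.1 Comparison with Previous Works

| | Additive Frobenius error | Space |
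|---|---|---|
| Gaussian noise, then SVD [BDMN05, DTTZ14] | $n\sqrt k$ | $n^2$ |
| $\mathsf{Priv}_2$ algorithm, rescaled [Upa16, later version] | $n\sqrt k/\alpha$ | $nk/\alpha^2$ |
| Theorem 12 | $k\sqrt n$ | $nk/\alpha$ |
| Lower bound, Theorem 15 | $k\sqrt n$ | any |
| Best public linear sketch, Theorem 16 | $k\sqrt n\,(1+n/\sqrt s)$ | $s$ |

*Table 1: Spectral-norm neighbors, $m=n$ and constant $\varepsilon$. Logarithmic factors are omitted.*

**Privacy level.** Kapralov and Talwar [KT13] studied spectral-norm neighbors under pure privacy, where error linear in $n$ is necessary. The closest earlier result is the noisy power method of Hardt and Price [HP14]. It already gains a factor $\sqrt n$ at this level under approximate privacy, but it takes many passes and its guarantee deteriorates with $\sigma_k/(\sigma_k-\sigma_{k+1})$. The subspace estimator of d'Orsi and Novikov [dON25] also needs a gap. Gu, Kumar, Tian and Yang [GKTY26] give gap-free private bounds for $k=1$ and sub-Gaussian samples. Our bounds hold for every matrix and every $k$.

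**Limitations.** A factor $O(\ln(1/\delta))$ remains between our upper and lower bounds. Our streaming algorithm has polynomial update time, whereas the $\mathsf{Priv}_2$ algorithm of [Upa16] has logarithmic update time. Theorem 16 concerns linear sketches of real matrices.

### 1.3 Related Work

Clarkson and Woodruff [CW09] proved an $\Omega((m+n)k/\alpha)$ space bound for non-private factorization. Boutsidis, Woodruff and Zhong [BWZ16] matched it up to an additive ${\rm poly}(k/\alpha)$ term, and [Upa16] extends the lower bound to allow additive error.

Blocki et al. [BBDS12] showed that a secret Gaussian projection provides privacy. Our resolvent step adapts their mechanism, with a normalization taken from the potentials of [BSS12, ALO15]. Das and Dasgupta [DD25] compare public and hidden sketches for regression.

We also use the private range finder of Hardt and Roth [HR12], inverse iteration [PW79], and the change of variables underlying objective perturbation [CMS11]. Rejection sampling has been used to simulate private randomizers [BS15, FT21] and to limit what an approximation reveals [IW06]. Our derandomization follows Indyk [Ind06]. The two lower bounds are a reconstruction argument [DN03, HR12] and a tracing argument [BUV14].

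**Organization of the paper.** Section 3 gives the offline algorithm and Section 4 the streaming algorithm. Section 5 proves the lower bound, and Section 6 treats public sketches.

## 2 Notations, Preliminaries, and Known Results

Throughout, $1\le k\le\min\{m,n\}$, $\max\{m,n\}\ge4$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/100$. We write
$$d=m+n,\qquad \kappa=2\ln(2/\delta)/\varepsilon,\qquad {\rm opt}(A)=\|A-[A]_k\|_F .$$
All implicit constants are absolute. It suffices to prove $(O(\varepsilon),O(\delta))$-privacy, since rescaling the parameters changes $\kappa$ by a constant factor. We may likewise assume that $\delta$ is below any fixed constant.

A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The matrix $I_k$ is padded with zeros as needed, and $\|\cdot\|_*$ is the nuclear norm. The dilation
$$H(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$$
has eigenvalues $\pm\sigma_j(A)$, with eigenvectors $(u_j;\pm v_j)/\sqrt2$, and its other eigenvalues are zero. Scalar functions act on the eigenvalues of symmetric matrices. An odd function $h$ acts on the singular values of a rectangular matrix, so that $h(H(A))=H(h(A))$.

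If $\|E\|_{(k)}\le1$, then $\tilde E=H(E)$ satisfies $\|\tilde E\|\le1$ and $\|\tilde E\|_{(k)}^2\le2$. From $\|\tilde EF\|_F^2\le\sum_j\sigma_j(\tilde E)^2\sigma_j(F)^2$ we obtain
$$\|\tilde EF\|_F^2\le2\|F\|^2+\tfrac2k\|F\|_F^2,\qquad \|\tilde E\|_F^2\le 2d/k.\tag{1}$$
The term $\frac2k\|F\|_F^2$ can be dropped when $F$ has rank at most $k$.

**Fact 3** ([DR14, GDGK20]).

(a) Let $\eta$ have density proportional to $e^{-\varepsilon|x-\kappa/2|}$ on $[0,\kappa]$. Adding $\eta$ to a number of sensitivity $1$ is $(\varepsilon,\delta)$-private.

(b) Adding Gaussian noise of standard deviation $2S\sqrt{\ln(2/\delta)}/\varepsilon$ to a vector of Euclidean sensitivity $S$ is $(\varepsilon,\delta)$-private.

(c) Privacy parameters add under adaptive composition. For the inequality in Definition 1, it suffices to consider earlier outputs that are possible on input $A$.

(d) Inputs joined by $\lfloor1/\varepsilon\rfloor$ neighboring steps satisfy that inequality with parameters $(1,e/100)$.

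The letter $\eta$ always denotes a fresh sample as in (a).

**Fact 4** ([Ver18, SST06]). There is a constant $C_0$ with the following property. If $F$ is fixed and $G$ is Gaussian with $q$ columns, then with probability $0.999$,
$$\big|\,\|FGx\|-\|F\|_F\big|\le C_0\sqrt q\,\|F\|\quad\text{for all unit vectors }x .$$
An $m\times n$ Gaussian matrix has norm at most $\sqrt m+\sqrt n+u$ with probability $1-e^{-u^2/2}$. A $t\times t$ Gaussian matrix has least singular value at least $\delta/(3\sqrt t)$ with probability $1-\delta$.

**Fact 5** ([CEM+15]). Let $\Phi$ have $q\ge C(k+\ln(1/\delta))$ columns and independent uniform entries $\pm q^{-1/2}$. For fixed $A$, with probability $1-\delta$, all orthogonal projections $P$ of rank at most $k$ satisfy $\|(I-P)A\Phi\|_F^2=(1\pm\frac12)\|(I-P)A\|_F^2$. With the same probability, $\Phi^T$ preserves all squared lengths in a fixed $k$-dimensional subspace within a factor $1\pm\frac12$.

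**Fact 6** ([Nis92]). For $S\ge\log_2N$, there is a generator with an $O(S\log N)$-bit seed that outputs $N$ blocks of $S$ bits. Each block is computable in polynomial time and $O(S)$ additional space. If a branching program reads the blocks once, in order, and keeps $S$ bits between blocks, then using the generator changes its acceptance probability by at most $2^{-S}$.

**Fact 7** (restricted invertibility [SS12]). Suppose vectors $v_i\in\mathbb R^N$ all have length $r$ and $\sum_iv_iv_i^T$ is a multiple of the identity. Then some $\lfloor N/4\rfloor$ of them satisfy $\|\sum_ia_iv_i\|\ge r\|a\|/2$ for all $a$.

We next prove three lemmas used by both algorithms.

**Lemma 8.** *If $M=U\Theta V^T$ has backward error at most $\nu$ for $A$, then every unitarily invariant norm satisfies*
$$\|A-M\|_{\rm err}\le\|A-[A]_k\|_{\rm err}+5\nu\|I_k\|_{\rm err}.$$
*If $A$ is positive semidefinite, then also $\|Av_j-\sigma_j(A)v_j\|\le4\nu$ for all $j\le k$.*

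*Proof.* Let $M=[A+F]_k$ with $\|F\|\le\nu$. Put
$$A_\perp=(I-UU^T)A(I-VV^T),\qquad F_1=UU^TF+(I-UU^T)FVV^T .$$
Then $A+F_1=M+A_\perp$, $\|F_1\|_{\rm err}\le2\nu\|I_k\|_{\rm err}$ and $\|A_\perp\|\le\theta_k+\nu$. Hence $A_\perp$ is the residual of a rank-$k$ truncated SVD of $A+F_1+\nu UV^T$. The Eckart–Young–Mirsky theorem gives $\|A_\perp\|_{\rm err}\le\|A-[A]_k\|_{\rm err}+3\nu\|I_k\|_{\rm err}$. The first claim follows from $A-M=A_\perp-F_1$.

For the second claim, $(A+\theta_jI)(v_j-u_j)=F^Tu_j-Fv_j$, so $\theta_j\|v_j-u_j\|\le2\nu$. Combine this with $\|Av_j-\theta_ju_j\|\le\nu$ and $|\theta_j-\sigma_j(A)|\le\nu$. ∎

Fix a smooth odd function $\chi$ such that $\chi(x)=x$ on $[0,1]$, $0\le\chi(x)\le x$ on $[1,2]$, and $\chi(x)=0$ for $x\ge2$. Define the smooth threshold
$$h_\lambda(x)=x-\lambda\chi(x/\lambda).$$
It vanishes on $[0,\lambda]$ and is the identity on $[2\lambda,\infty)$. The next two estimates are classical in operator theory; see [AP16].

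**Lemma 9.**

*(a) If $H,H'$ are symmetric, $f$ is $1$-Lipschitz and $g$ is arbitrary, then $\|(f(H')-f(H))g(H)\|_F\le\|(H'-H)g(H)\|_F$.*

*(b) The map $B\mapsto h_\lambda(B)$ is $C_h$-Lipschitz in both $\|\cdot\|_F$ and $\|\cdot\|_{(k)}$, for an absolute constant $C_h\ge1$.*

*Proof.* (a) Take eigenbases $(x_i,\lambda_i)$ of $H$ and $(y_j,\lambda_j')$ of $H'$. Then
$$y_j^T(f(H')-f(H))g(H)x_i=(f(\lambda_j')-f(\lambda_i))\,g(\lambda_i)\,y_j^Tx_i .$$
Compare each entry with the case $f(x)=x$.

(b) Write $\chi(x)=\int\hat\chi(t)e^{itx}dt$. Duhamel's formula bounds $e^{itH}-e^{itH'}$ by $|t|$ times $H-H'$ in every unitarily invariant norm. So $h_\lambda$ is Lipschitz on symmetric matrices in every such norm, with constant $C_h=1+\int|t\hat\chi(t)|dt$. Apply this to dilations, using $\|H(E)\|_{(2k)}=\sqrt2\|E\|_{(k)}$. ∎

**Lemma 10.** *There is a constant $c_0>0$ with the following property. Let $S,S'$ be invertible linear maps on $\mathbb R^N$, let $b\in\mathbb R^N$, and put $D=(S'-S)S^{-1}$. Suppose $\|D\|_F,\|Db\|\le c_0/\kappa$. Then for Gaussian $g$, the outputs $S^{-1}(b+g)$ and $S'^{-1}(b+g)$ satisfy the inequality in Definition 1.*

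*Proof.* At $x=S^{-1}(b+g)$ we have $S'x-b=g+Db+Dg$. The logarithm of the ratio of the two densities at $x$ is therefore
$$\langle g,Db\rangle+(g^TDg-{\rm tr}D)+\tfrac12\|Db+Dg\|^2+\big({\rm tr}D-\ln\det(I+D)\big).$$
Let $\beta=c_0/\kappa\le1/2$. The last term is at most $\sum_{j\ge2}\beta^j/j\le\beta^2$. By Gaussian concentration and the Hanson–Wright inequality, the other terms total $O(\beta\ln(2/\delta))$ with probability $1-\delta$. For small $c_0$ the sum is then at most $\varepsilon$. ∎

## 3 Optimal-error Private Algorithm for Low-rank Factorization

> **Figure 1: Private-SVD**, for neighbors with $\|A-A'\|_{(k)}\le1$.
>
> **Initialization.** Set $H=H(A)$, $p=\lceil4C_0^2k\rceil$ and $\nu=C_2\kappa\sqrt d$. Here $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. The matrices $\Omega_1,\Omega_2,N_1,\dots,N_4$ are independent and Gaussian, and $\Omega_1,\Omega_2$ are $d\times p$.
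>
> **Computing the factorization.**
>
> 1. Set $\mu=\sigma_{k+1}(A)+1+\eta$, $P=(H-\mu I)_+$ and $K=(\mu I-H)_+$.
> 2. Let $Q$ be an orthonormal basis for the columns of $P\Omega_1/\sqrt p+5\kappa N_1$. Let $\hat P$ be the symmetric part of $Q(Q^TP+5\kappa N_2)$.
> 3. Let $w^*>0$ solve $\|(w^*I+K)^{-1}\|_F=1/(C_1\kappa)$. Set $w=w^*+1+\eta$, $S=wI+K$ and $Y=S^{-1}\Omega_2$. Let $Q_0$ hold the top $k$ left singular vectors of $Y$.
> 4. If $\mu\le100\nu$, output $[2\hat P_{12}]_k$, where $\hat P_{12}$ is the upper right $m\times n$ block. Otherwise let $(Z,\Theta_0)$ be the top $k$ eigenpairs of $T=\hat P+100\nu\,Q_0Q_0^T$, and set $\Theta=\Theta_0+\mu I$.
> 5. Let $\mathcal L(X)=HX-X\Theta$ and $b=10^4\nu$. Solve $b\tilde X+i\mathcal L(\tilde X)=bZ+C_1\kappa(N_3+iN_4)$ for $\tilde X\in\mathbb C^{d\times k}$.
> 6. Write $\sqrt2\,{\rm Re}\,\tilde X=(U;V)$ with $U\in\mathbb R^{m\times k}$. Output $\bar U\Theta\bar V^T$, where $\bar U=U(U^TU)^{-1/2}$ and $\bar V=V(V^TV)^{-1/2}$.

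To run the algorithm with radius $\Delta$, divide the input by $\Delta$ and multiply the output by $\Delta$.

**Theorem 11.** *Private-SVD with radius $\Delta$ has the following properties.*

1. *It is $(O(\varepsilon),O(\delta))$-private for neighbors with $\|A-A'\|_{(k)}\le\Delta$.*
2. *With probability at least $0.98$, its backward error is $O(\Delta\kappa\sqrt{m+n})$.*
3. *It runs in polynomial time. On an input of rank at most $t$ given in factored form, it uses $O((m+n)(t+k))$ words.*

Taking $\Delta=\Delta_k$ and applying Lemma 8 gives the first upper bound in Section 1.2. Part 3 holds because every function of $H$ is a multiple of the identity plus a matrix of rank at most $2t$, while $\hat P$ and $T$ have rank $O(k)$. We prove the other parts for $\Delta=1$.

### 3.1 Proof of Part 1 of Theorem 11

Fix neighbors $A,A'$. Primes denote quantities computed from $A'$ with the same earlier outputs, and $\tilde E=H'-H$. We show that each of the algorithm's six accesses to the input is $(\varepsilon,2\delta)$-private. Everything else is post-processing, so Fact 3(c) then proves the claim.

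**Step 1.** Singular values have sensitivity $1$, so $\mu$ is private. For every $\mu$ possible on input $A$, both matrices satisfy
$$\sigma_{k+1}\le\mu\le\sigma_{k+1}+2\kappa .$$
Hence $P$ and $P'$ have rank at most $k$. Also, $K$ and $K'$ each have at least $k$ eigenvalues in $[0,2\kappa]$.

**Step 2.** Let $J,J'$ project onto the ranges of $P,P'$. Since $(I-J')(P-P')(I-J)=0$, Lemma 9(a) and (1) give
$$\|P-P'\|_F^2\le\|(P-P')J\|_F^2+\|J'(P-P')\|_F^2\le\|\tilde EJ\|_F^2+\|\tilde EJ'\|_F^2\le4 .$$
By Gaussian concentration, $\|(P-P')\Omega_1\|_F/\sqrt p\le5\sqrt{\ln(2/\delta)}$ with probability $1-\delta$. Fact 3(b) now covers both noisy products.

**Step 3.** The function $x\mapsto\|(xI+K)^{-1}\|_F$ decreases to zero and is at least $1/(x+2\kappa)$. So $w^*$ exists, and $w^*\ge(C_1-2)\kappa\ge2\kappa$. The ordered eigenvalues of $K$ and $K'$ differ by at most $1$. Thus $w^*$ has sensitivity $1$, and $w$ is private.

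Put $\phi=\|S^{-1}\|_F$. We have $w^*\le w\le2w^*$, and $S$ has $k$ eigenvalues in $[w,2w]$. Therefore
$$\frac1{2C_1\kappa}\le\phi\le\frac1{C_1\kappa},\qquad\|S^{-1}\|^2\le\frac1{w^2}\le\frac{4\phi^2}k.\tag{2}$$
Apply Lemma 10, with mean zero, to all $p$ columns of $Y$ together. By Lemma 9(a), (1) and (2),
$$\|D\|_F^2=p\|(K'-K)S^{-1}\|_F^2\le p\|\tilde ES^{-1}\|_F^2\le\frac{10p}{k}\phi^2 .$$
This is at most $(c_0/\kappa)^2$ for large $C_1$, so $Y$ is private.

**Step 5.** Let $\mathcal S={\rm Id}+i\mathcal L/b$. Its inverse is
$$\mathcal S^{-1}(X)=\int_0^\infty e^{-u}\,e^{-iuH/b}\,X\,e^{iu\Theta/b}\,du,\tag{3}$$
which is a contraction in both the spectral and the Frobenius norm. Identify $\mathbb C^{d\times k}$ with $\mathbb R^{2dk}$. Up to a fixed scalar, $\tilde X$ has the form in Lemma 10, with right-hand side centered at $bZ/(C_1\kappa)$ and with $D(X)=(i/b)\tilde E\,\mathcal S^{-1}(X)$. By (1) and (3),
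$$\|D\|_F\le\frac{\sqrt{2k}\,\|\tilde E\|_F}b\le\frac{2\sqrt d}b,\qquad
\Big\|D\Big(\frac{bZ}{C_1\kappa}\Big)\Big\|_F=\frac{\|\tilde E\,\mathcal S^{-1}(Z)\|_F}{C_1\kappa}\le\frac{\sqrt2}{C_1\kappa}.$$
The last inequality holds because $\mathcal S^{-1}(Z)$ has $k$ columns and spectral norm at most $1$. Both bounds are at most $c_0/\kappa$, so $\tilde X$ is private. ∎

### 3.2 Proof of Part 2 of Theorem 11

We apply Fact 4 fewer than twenty times and assume that every application succeeds. The proof has four steps:

(i) bound the errors of $\hat P$ and $Q_0$;

(ii) show that $Z$ is close to a matrix with small residual;

(iii) show that the output has small residual;

(iv) show that the output misses no large singular value.

**Step (i).** We show that
$$\|\hat P-P\|\le\nu,\qquad\|KQ_0\|\le\nu.\tag{4}$$
Let $O$ have $k$ orthonormal columns whose span contains the range of $P$. By the definition of $Q$,
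$$(I-QQ^T)PO\cdot O^T\Omega_1/\sqrt p=-5\kappa(I-QQ^T)N_1 .$$
The least singular value of $O^T\Omega_1/\sqrt p$ is at least $1/2$. Hence $\|\hat P-P\|\le10\kappa\|N_1\|+5\kappa\|N_2\|=O(\kappa\sqrt d)$.

Next we show that $\sigma_k(Y)\ge\phi/4$.

- If $\phi\ge\sqrt p/w$, apply Fact 4 to the first $k$ columns of $Y$. It gives $\sigma_k(Y)\ge\phi-C_0\sqrt k/w\ge\phi/2$.
- Otherwise, project $Y$ onto $k$ eigenvectors of $S$ with eigenvalues at most $2w$. This gives $\sigma_k(Y)\ge\sqrt p/(4w)\ge\phi/4$.

We can write $Q_0=YY_0$ with $\|Y_0\|=1/\sigma_k(Y)$. Thus
$$\|KQ_0\|\le\|SQ_0\|\le\|\Omega_2\|/\sigma_k(Y)=O(C_1\kappa\sqrt d).$$
This proves (4) for large $C_2$.

We have $2P_{12}=\sum_j(\sigma_j(A)-\mu)_+u_jv_j^T$, so $\|2\hat P_{12}-A\|\le2\nu+\mu$. This finishes the proof when $\mu\le100\nu$. From now on assume $\mu>100\nu$.

**Step (ii).** Let $\Pi$ be the spectral projection of $H$ for the interval $(\mu-100\nu,\infty)$, and put $Z^*=\Pi Z$. On the kernel of $\Pi$ we have $P=0$ and $K\succeq100\nu I$. By (4), it follows that $\|(I-\Pi)Q_0\|\le1/100$ and $\|(I-\Pi)T\|\le2\nu$.

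Also $T\succeq-\nu I+100\nu Q_0Q_0^T$, so $\Theta_0\succeq99\nu I$. From $Z=TZ\Theta_0^{-1}$ we get
$$\|Z-Z^*\|\le2/99<0.03.\tag{5}$$
Since $H-\mu I=P-K$, we have $\mathcal L(Z^*)=\Pi(P-T-K)Z$. Here $\|P-T\|\le101\nu$ and $\|\Pi K\|\le100\nu$, so
$$\|\mathcal L(Z^*)\|\le201\nu<0.03\,b.\tag{6}$$
Finally, $P$ is positive semidefinite of rank at most $k$. So all eigenvalues of $T$ after the top $k$ lie in $[-101\nu,101\nu]$, which gives
$$\|(I-ZZ^T)P\|\le202\nu.\tag{7}$$

**Step (iii).** Write $\tilde X=\mathcal S^{-1}(Z+N)$, where $N=C_1\kappa(N_3+iN_4)/b$. For large $C_2$ we have $\|N\|\le0.01$. Then
$$\tilde X-Z^*=\mathcal S^{-1}\big(Z-Z^*+N-i\mathcal L(Z^*)/b\big).$$
By (3), (5) and (6), $\|\tilde X-Z^*\|\le0.07$ and $\|\tilde X-Z\|\le0.1$. The equation defining $\tilde X$ gives $\|\mathcal L(\tilde X)\|\le0.11\,b$. The same bounds hold for the real part of $\tilde X$. In particular,
$$\|AV-U\Theta\|=O(\nu),\qquad\|A^TU-V\Theta\|=O(\nu).\tag{8}$$

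The columns of $Z^*=(Z_1^*;Z_2^*)$ lie in the positive spectral subspace of $H$. Therefore $\sqrt2Z_1^*$ and $\sqrt2Z_2^*$ have the same singular values as $Z^*$, and these lie in $[0.97,1]$. It follows that the singular values of $U$ and $V$ lie in $[0.87,1.1]$, and that
$$\|(\bar U;\bar V)/\sqrt2-Z\|\le0.13+0.1=0.23.\tag{9}$$

We now transfer (8) to $\bar U,\bar V$. Let $G_U=U^TU$ and $G_V=V^TV$. The matrix
$$\Gamma=\Theta G_V-G_U\Theta=U^T(AV-U\Theta)-(A^TU-V\Theta)^TV$$
has norm $O(\nu)$. The formula $x^{-1/2}=\frac2\pi\int_0^\infty(x+u^2)^{-1}du$ gives
$$G_U^{-1/2}\Theta-\Theta G_V^{-1/2}=\frac2\pi\int_0^\infty(G_U+u^2I)^{-1}\,\Gamma\,(G_V+u^2I)^{-1}du,$$
which also has norm $O(\nu)$. Now
$$A\bar V-\bar U\Theta=(AV-U\Theta)G_V^{-1/2}+U\big(\Theta G_V^{-1/2}-G_U^{-1/2}\Theta\big).$$
The same computation applies to $A^T$, so
$$\|A\bar V-\bar U\Theta\|=O(\nu),\qquad\|A^T\bar U-\bar V\Theta\|=O(\nu).\tag{10}$$

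**Step (iv).** Put $M=\bar U\Theta\bar V^T$ and $A_\perp=(I-\bar U\bar U^T)A(I-\bar V\bar V^T)$. By (10), $\|A-M-A_\perp\|=O(\nu)$. We claim that $\zeta=\|A_\perp\|$ is at most $\mu+O(\nu)$.

Suppose $\zeta>\mu$. Let $x,y$ be top left and right singular vectors of $A_\perp$, and let $q=(x;y)/\sqrt2$. Since $\bar U^Tx=0$ and $\bar V^Ty=0$, (10) gives $\|Hq-\zeta q\|=O(\nu)$. The function $(\cdot-\mu)_+$ is $1$-Lipschitz, so expanding $q$ in an eigenbasis of $H$ gives $\|Pq-(\zeta-\mu)q\|=O(\nu)$. With (7), this yields
$$(\zeta-\mu)\,\|(I-ZZ^T)q\|=O(\nu).$$
By (9), $\|Z^Tq\|\le0.23$, and the claim follows.

Scale $A_\perp$ down, if necessary, to a matrix $A_\perp^\circ$ of norm at most $\mu$. Then $\|A-M-A_\perp^\circ\|=O(\nu)$. Since $\Theta\succeq\mu I$, the output is a rank-$k$ truncated SVD of $M+A_\perp^\circ$. ∎

## 4 Nearly Space-optimal Private Algorithm in the Turnstile Model

After dividing the input by $\lceil\Delta_k\rceil$, we may assume that neighbors satisfy $\|A-A'\|_{(k)}\le1$. Let $0<\alpha\le1$ and $t=k+\lceil16k/\alpha\rceil$. If $t\ge\min\{m,n\}$, we store the matrix and use Theorem 11. So assume $t<\min\{m,n\}$, which implies $k\le\alpha d$.

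> **Figure 2: Streaming-Private-SVD.**
>
> **Initialization.** Set $\Lambda=\lceil C\ln(dW/(\alpha\delta))\rceil$ for a large constant $C$, and $\ell=\lceil1024kd\Lambda^2/\alpha\rceil$. Draw $\Phi$ and $\Psi^T$ as in Fact 5. For $i\le\ell$ and $j\le6\Lambda$, let $G_{ij}$ be $m\times n$ Gaussian matrices, rounded and generated from a seed as in Lemma 14. Keep all of these secret.
>
> **Update rule.** Maintain $A\Phi$, $\Psi A$ and the numbers $\langle G_{ij},A\rangle$.
>
> **Computing the factorization.**
>
> 1. Let $U_0$ hold the top $k$ left singular vectors of $A\Phi$, and set $L=U_0(\Psi U_0)^\dagger\Psi A$.
> 2. Set $R=5\,{\rm opt}(A\Phi)+10\sqrt{d/k}\,\eta+1$, $\lambda=R\sqrt{\alpha/k}$ and $\tau=\lambda/\sqrt{128d\Lambda}$.
> 3. Accept each $G_{ij}$ independently with probability $\min\{1,\exp(\langle G_{ij},A-L\rangle/(\tau\sqrt\ell)-1)\}$. Let $j(i)$ be the first accepted index in group $i$. These indices implicitly define $\tilde B=L+(\tau/\sqrt\ell)\sum_iG_{i,j(i)}$.
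> 4. For a rounded $m\times t$ Gaussian matrix $\Omega$ and $q=O(\Lambda)$, compute $Y=(\tilde B\tilde B^T)^q\Omega$ and $Y^T\tilde B$. Set $\hat X=h_\lambda(\Pi_Y\tilde B)$, where $\Pi_Y$ projects onto the columns of $Y$.
> 5. Run Private-SVD on $\hat X$ with radius $C_h$.
>
> If some group has no accepted index, or a number exceeds its allotted length, use $\hat X=0$.

**Theorem 12.** *For every unitarily invariant privacy norm, Streaming-Private-SVD has the following properties.*

1. *It is $(O(\varepsilon),O(\delta))$-private.*
2. *With probability at least $9/10$, its output $M$ has backward error $O(\sqrt{\alpha/k}\,{\rm opt}(A)+\Delta_k\kappa\sqrt{m+n})$ and satisfies*
$$\|A-M\|_F\le(1+O(\alpha))\,{\rm opt}(A)+O\big(\Delta_k\kappa\sqrt{k(m+n)}\big).$$
3. *It uses one pass, polynomial time and $\widetilde O((m+n)k/\alpha)$ space.*

The first lemma allows noise in the sketches, which we need in Section 6.

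**Lemma 13.** *Let $U_0$ hold the top $k$ left singular vectors of $A\Phi+N_1$, where $(\Phi,N_1)$ is independent of $\Psi$. Let $L=U_0(\Psi U_0)^\dagger(\Psi A+N_2)$. With probability $1-3\delta$, we have ${\rm opt}(A\Phi)\le2\,{\rm opt}(A)$ and*
$$\|A-L\|_F\le5\,{\rm opt}(A\Phi)+9\|N_1\|_F+2\|N_2\|_F .$$

*Proof.* Put $A_0=(I-U_0U_0^T)A$. Fact 5 for $\Phi$ gives the first claim and
$$\|A_0\|_F\le\sqrt2\|A_0\Phi\|_F\le\sqrt2\,\big({\rm opt}(A\Phi)+2\|N_1\|_F\big).$$
Fact 5 for $\Psi$ gives $\|(\Psi U_0)^\dagger\|\le\sqrt2$ and $\|\Psi A_0\|_F\le\sqrt2\|A_0\|_F$. Now use $A-L=A_0-U_0(\Psi U_0)^\dagger(\Psi A_0+N_2)$. ∎

**Lemma 14.** *The sketch and Steps 1–4 can be implemented in $\widetilde O(dk/\alpha)$ space and polynomial time so that the following holds. For every input, the run can be coupled with a Gaussian matrix $G$, independent of $R$, such that with probability $1-O(\delta)$,*
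$$R\le10\,{\rm opt}(A)+11\kappa\sqrt{d/k},\qquad\tau\|G\|\le\lambda/4,\qquad\|\hat X-h_\lambda(A+\tau G)\|_F\le1 .$$

*Proof.* Condition on $\Phi,\Psi,\eta$, and suppose the event of Lemma 13 holds. This gives the first inequality, as well as ${\rm opt}(A)\le\|A-L\|_F\le R$. We construct $G$ to be Gaussian under every such conditioning, so it is independent of $R$. By Fact 4, $\|G\|\le\sqrt{8d\Lambda}$ with probability $1-e^{-\Lambda}$, which gives the second inequality.

*Sampling.* First let the $G_{ij}$ be independent, unrounded Gaussian matrices. Put $z=(A-L)/(\tau\sqrt\ell)$, so that $\|z\|_F^2\le1/(8\Lambda)$. A candidate is accepted with probability at least $1/(2e)$. Hence a given group has no accepted candidate with probability at most $e^{-\Lambda}$.

The density of an accepted candidate $g$ is proportional to
$$e^{-\|g-z\|_F^2/2}\,\min\{1,e^{1-\langle g,z\rangle}\}.$$
The second factor equals $1$ unless $\langle g,z\rangle>1$. Under $\mathcal N(z,I)$ this event has probability at most $\exp(-1/(8\|z\|_F^2))\le e^{-\Lambda}$. So the accepted candidate is within total variation distance $e^{-\Lambda}$ of $\mathcal N(z,I)$. Summing over the groups, we can couple so that $\tilde B=A+\tau G$ except with probability $2\ell e^{-\Lambda}\le\delta$.

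*Precision.* Round the entries of $G_{ij}$, $L$, $\tilde B$ and $\Omega$ to $O(\Lambda)$ bits. For any constant $C'$, a rounded Gaussian can be generated from $O(\Lambda)$ fair bits with statistical error $e^{-C'\Lambda}$. The acceptance probability is a $1$-Lipschitz function of $\langle G_{ij},z\rangle$. With enough bits, therefore, no decision changes and $\|\tilde B-A-\tau G\|_F\le e^{-\Lambda}$, except with further probability $\delta$.

*Extracting the top of the spectrum.* We have $\sigma_{t+1}(A)\le{\rm opt}(A)/\sqrt{t-k}\le\lambda/4$, and hence $\sigma_{t+1}(\tilde B)\le3\lambda/4$. Write $\tilde B=B_1+B_2$, where $B_1$ is the part of the SVD with singular values above $\lambda$. Let $U_1$ hold its left singular vectors, and let $U_t$ hold the top $t$ left singular vectors of $\tilde B$.

By Fact 4, both $\|\Omega\|$ and $\|(U_t^T\Omega)^{-1}\|$ are at most ${\rm poly}(d/\delta)$ with probability $1-O(\delta)$. For a column $u_j$ of $U_1$, the vector $Y(U_t^T\Omega)^{-1}e_j/\sigma_j(\tilde B)^{2q}$ is within $(3/4)^{2q}{\rm poly}(d/\delta)$ of $u_j$. Thus
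$$\xi:=\|(I-\Pi_Y)U_1\|\le(3/4)^{2q}\,{\rm poly}(d/\delta).$$

Let $B^\circ=B_1+(I-U_1U_1^T)\Pi_YB_2$. The two summands have orthogonal row spaces and orthogonal column spaces, and the second has norm at most $\lambda$. So $h_\lambda(B^\circ)=h_\lambda(\tilde B)$. Moreover,
$$\Pi_Y\tilde B-B^\circ=-(I-\Pi_Y)B_1-U_1U_1^T(I-\Pi_Y)B_2$$
has Frobenius norm at most $2\xi\|\tilde B\|_F$. By Lemma 9(b),
$$\|\hat X-h_\lambda(A+\tau G)\|_F\le C_h\big(2\xi\|\tilde B\|_F+e^{-\Lambda}\big)\le1$$
for a suitable $q=O(\Lambda)$.

*Storing the randomness.* Use one block of random bits for each position $(u,v)$, which determines the $(u,v)$ entries of all the $G_{ij}$. Fix the input and all other coins. The counters are exact sums, so they would have the same values if the entries of $A$ arrived once each in row-major order. The products in Step 4 can be computed exactly with $O(\Lambda^2)$ bits per entry.

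Consequently $(Y,Y^T\tilde B)$ is the output of a branching program that scans the blocks $r=O(\Lambda)$ times, in the same order, with $S_0=\widetilde O(dk/\alpha)$ bits of state. Given any sequence of $r$ states, a read-once program with $rS_0$ bits can check whether they are the states at the ends of the scans, by running all the scans in parallel.

Apply Fact 6 with $S=\widetilde O(dk/\alpha)$ at least $rS_0+\log_2(1/\delta)$, and sum over the $2^{rS_0}$ sequences. The generator changes the law of $\hat X$ by at most $\delta$ in total variation, so the coupling survives with that additional loss. Its seed has $\widetilde O(dk/\alpha)$ bits. ∎

Part 3 of Theorem 12 follows from Lemma 14 and Theorem 11, because $\hat X$ has rank at most $t$.

### 4.1 Proof of Part 1 of Theorem 12

Consider the ideal algorithm that computes $R$, draws an independent Gaussian $G$, and applies Step 5 to $X=h_\lambda(A+\tau G)$.

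Fix neighbors with difference $E$. With probability $1-\delta$, we have $\|E\Phi\|_F\le2\|E\|_F\le2\sqrt{d/k}$. Since ${\rm opt}(\cdot)$ is $1$-Lipschitz, Fact 3(a) shows that $R$ is $(\varepsilon,2\delta)$-private. For fixed $R$ and $G$, Lemma 9(b) gives $\|X-X'\|_{(k)}\le C_h$. By Theorem 11, the ideal algorithm is $(O(\varepsilon),O(\delta))$-private.

Now fix one input. By Lemma 14, with probability $1-O(\delta)$ the matrices $\hat X$ and $X$ are themselves neighbors for Step 5. The real and ideal outputs therefore satisfy the inequality in Definition 1 in both directions, with parameters $(O(\varepsilon),O(\delta))$. Chaining the three comparisons proves Part 1. ∎

### 4.2 Proof of Part 2 of Theorem 12

Let $B=A+\tau G$, $X=h_\lambda(B)$ and $\gamma_0=\kappa\sqrt{kd}$. Assume the events of Theorem 11, Lemma 14 and Lemma 17 (Appendix A). They hold together with probability at least $9/10$.

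The output $M$ has backward error $O(\kappa\sqrt d)$ for $X$. Also $\|X-A\|\le3\lambda$. The bound on $R$ now gives the stated backward error for $A$.

For the Frobenius bound, write ${\rm ex}_A(M)=\|A-M\|_F^2-{\rm opt}(A)^2$. If $h_\lambda(\sigma_j(B))\ne0$, then $\sigma_j(B)>\lambda$, and so $\sigma_j(B)\le2\sigma_j(A)$. Hence ${\rm opt}(X)\le2\,{\rm opt}(A)$, and Lemma 8 gives
$${\rm ex}_X(M)=O(\gamma_0\,{\rm opt}(A)+\gamma_0^2).$$
By Lemmas 17 and 18,
$${\rm ex}_A(M)\le4\,{\rm ex}_X(M)+O\big(k\lambda^2+kd\tau^2+k\tau\,{\rm opt}(A)\big).$$
We have $kd\tau^2\le k\lambda^2=\alpha R^2$ and $k\tau\le R\sqrt{\alpha k/d}\le\alpha R$. Since $R=O({\rm opt}(A)+\gamma_0)$,
$${\rm ex}_A(M)=O\big(\alpha\,{\rm opt}(A)^2+\gamma_0\,{\rm opt}(A)+\gamma_0^2\big).$$
Add ${\rm opt}(A)^2$ and take square roots. ∎

## 5 Lower Bound for Every Pair of Norms

**Theorem 15.** *Suppose an $(\varepsilon,\delta)$-private algorithm satisfies $\|A-M\|_{\rm err}\le\gamma$ with probability at least $9/10$ on every input of rank at most $k$. Then*
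$$\gamma=\Omega\big(\Delta_k\sqrt{m+n}\,\|I_k\|_{\rm err}/\varepsilon\big).$$

*Proof.* Assume $m\le n$. Our inputs are supported on the first $k$ rows, so we may set the other rows of the output to zero.

Take a diagonal $E\in\mathbb R^{k\times n}$ with $\|E\|_{\rm pr}\le1$ and $\|E\|_F=\Delta_k$. Its images under signed permutations of rows and columns satisfy the hypothesis of Fact 7: the signs make the second-moment matrix diagonal, and the permutations make its diagonal constant. We obtain $N=\lfloor kn/4\rfloor$ images $E_i$ with $\|\sum_ia_iE_i\|_F\ge\Delta_k\|a\|/2$.

Let $E_i^*$ be the dual basis in their span. Then $\sum_i\langle E_i^*,uv^T\rangle^2\le4/\Delta_k^2$ for all unit vectors $u,v$. Draw $x\in\{\pm1\}^N$ uniformly. Hoeffding's inequality and a net over $(u,v)$ show that, with probability $0.99$,
$$\Big\|\sum_ix_iE_i^*\Big\|=O(\sqrt n/\Delta_k).\tag{11}$$

Put $g=\lfloor1/\varepsilon\rfloor$ and run the algorithm on $A_x=\frac g2\sum_ix_iE_i$. Let $y\in\{\pm1\}^N$ minimize $\|A_y-M\|_*$. Flipping one bit of $x$ takes $g$ neighboring steps. By Fact 3(d), every $i$ therefore satisfies
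$$\Pr[y_i\ne x_i]\ge\frac{1-e/100}{1+e}>0.26.\tag{12}$$

Every matrix $F$ with $k$ rows satisfies $\|F\|_*\le k\|F\|_{\rm err}/\|I_k\|_{\rm err}$, as one sees by averaging over permutations of its singular values. So when the algorithm is accurate, $\|A_x-A_y\|_*\le2k\gamma/\|I_k\|_{\rm err}$. If (11) also holds, the Hamming distance satisfies
$$g\cdot{\rm dist}(x,y)=\Big\langle A_x-A_y,\sum_ix_iE_i^*\Big\rangle=O\Big(\frac{k\gamma\sqrt n}{\Delta_k\|I_k\|_{\rm err}}\Big).$$
The two events hold together with probability at least $0.89$. Comparing with (12),
$$0.26N\le\mathbb E\,{\rm dist}(x,y)\le0.11N+O\Big(\frac{k\gamma\sqrt n}{g\Delta_k\|I_k\|_{\rm err}}\Big).$$
This proves the theorem. ∎

The bound also holds for the finite-precision inputs of Section 4 when $W$ is a large polynomial in $d/\varepsilon$. It suffices to round the diagonal of $E$ down to multiples of $2/W$.

## 6 Tight Bounds for Public Sketches

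A *linear sketch of dimension $s$* draws a linear map $\mathcal T:\mathbb R^{n\times n}\to\mathbb R^s$ independently of the input. It then computes $M$ from $\mathcal T$, $\mathcal T(A)$ and secret coins. We call it a *public* private sketch if the pair $(\mathcal T,M)$ is $(\varepsilon,\delta)$-private. Neighbors are fixed before $\mathcal T$ is drawn, and $\mathcal T(A)$ is not revealed.

With unrounded Gaussians and $\hat X=h_\lambda(\tilde B)$, Figure 2 is a secret linear sketch of dimension $\widetilde O(nk/\alpha)$ for all real inputs. So Theorem 12 and the next theorem apply in the same model.

**Theorem 16.** *Let $m=n$ be sufficiently large, and let $\|\cdot\|_{\rm pr}$ be the Schatten-$p$ norm, $1\le p\le\infty$. Let $s\ge Cn(k+\ln(1/\delta))$ for a large constant $C$, and put*
$$\gamma_s=\frac{\sqrt{kn}}\varepsilon\Big(\Delta_k+\Delta_F\sqrt{\frac{kn}s}\Big).$$

1. *Some public private sketch of dimension $s$ satisfies $\|A-M\|_F\le2\,{\rm opt}(A)+O(\gamma_s\ln(1/\delta))$ with probability $9/10$.*
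2. *If a public private sketch of dimension $s$ satisfies $\|A-M\|_F\le\gamma$ with probability $9/10$ on every input of rank at most $k$, then $\gamma=\Omega(\gamma_s)$.*

For the spectral norm, $\gamma_s=k\sqrt n\,(1+n/\sqrt s)/\varepsilon$. Matching Theorem 12 therefore requires $s=\Omega(n^2/\ln^2(1/\delta))$.

### 6.1 Proof of Part 1 of Theorem 16

We may assume $\ln(1/\delta)\le n$, since otherwise the sketch can store $A$. Keep $A\Phi$, $\Psi A$ and $\mathcal G(A)$, where $\mathcal G$ has $s_0=\lfloor s/2\rfloor$ rows and independent $\mathcal N(0,1/s_0)$ entries. For each fixed $E$, Bernstein's inequality and a net over rank-one matrices give, with probability $1-\delta$,
$$\|\mathcal G^*\mathcal G(E)-E\|\le C'\sqrt{n/s}\,\|E\|_F.\tag{13}$$

Add Gaussian noise for sensitivity $2\Delta_F$ to $A\Phi$ and $\Psi A$, and compute $L$ as in Lemma 13. By Facts 3 and 5, $L$ is private even when $\Phi$ and $\Psi$ are revealed. With probability $0.98$,
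$$\|A-L\|_F\le10\,{\rm opt}(A)+O(\kappa\Delta_F\sqrt{kn}).$$

Run Private-SVD on $B=L+\mathcal G^*\mathcal G(A-L)$ with radius $\Delta=\Delta_k+C'\Delta_F\sqrt{kn/s}$. For fixed $L$, changing $A$ by $E$ changes $B$ by $\mathcal G^*\mathcal G(E)$. When (13) holds, this change has $\|\cdot\|_{(k)}$-norm at most $\Delta$. So the output is private even when $\mathcal G$ is revealed.

Finally, apply (13) to $A-L$, which is independent of $\mathcal G$. Theorem 11 and Lemma 8 give
$$\|A-M\|_F\le{\rm opt}(A)+5C'\sqrt{kn/s}\,\|A-L\|_F+O(\kappa\Delta\sqrt{kn}).$$
For large $C$ this is the stated bound. ∎

### 6.2 Proof of Part 2 of Theorem 16

Theorem 15 gives the first term of $\gamma_s$, which dominates when $p\le2$. So let $p\ge2$. We show that $\gamma=\Omega(\Delta_Fkn/(\varepsilon\sqrt s))$.

**Inputs.** Fix $\lfloor n/k\rfloor$ disjoint blocks of $k$ rows. Append to the sketch the $kn$ entries of the sum of these blocks, which the decoder ignores. Let $P$ project onto the span of all the measurements. Its rank is at most $2s$.

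Choose a block uniformly, and let $\mathcal V$ be the $kn$-dimensional space of matrices supported on it. Draw $A_0\in\mathcal V$ with independent $\mathcal N(0,\rho^2)$ entries, where $\rho$ will tend to infinity. Let
$$A_1=A_0+\omega G,\qquad\omega=\lfloor1/\varepsilon\rfloor\,\Delta_F/(3n),$$
with $G$ Gaussian. With probability $1-e^{-n/2}$ we have $\|G\|\le3\sqrt n$. In that case $\|\omega G\|_{\rm pr}\le\lfloor1/\varepsilon\rfloor$, so Fact 3(d) applies to $A_0$ and $A_1$.

**The test.** Let $E_1,\dots,E_{kn}$ be an orthonormal eigenbasis for the compression of $P$ to $\mathcal V$, with eigenvalues $\beta_1\le\dots\le\beta_{kn}$. The appended measurements ensure that $\beta_1\ge1/n$.

Over the choice of block, the average eigenvalue has expectation at most $4s/n^2$. Put $r=\lfloor kn/2\rfloor$ and $\beta=800s/n^2$. By Markov's inequality, $\beta_r\le\beta$ with probability $0.99$.

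The matrices $F_i=PE_i/\sqrt{\beta_i}$ are orthonormal, so the numbers $z_i=\langle G,F_i\rangle$ are independent standard Gaussians. The test accepts if
$$\Xi:=\sum_{i\le r}z_i\langle M-A_0,E_i\rangle\ \ge\ \Xi_0:=\frac{\omega r}{2\sqrt\beta}.$$
For fixed $\mathcal V$, $A_0$ and $G$, this event depends only on the published pair $(\mathcal T,M)$. Suppose for a contradiction that $3\gamma\le\Xi_0$.

**On input $A_0$.** The run is independent of $G$. Given the run, $\Xi$ is a centered Gaussian of variance at most $\|M-A_0\|_F^2$. Since $A_0$ has rank at most $k$, the test accepts with probability at most $0.1+\Pr[\mathcal N(0,1)\ge3]<0.102$.

**On input $A_1$.** Given $\mathcal T$ and $\mathcal V$, the sketch is determined by the numbers
$$y_i=\langle A_0,E_i\rangle+\omega z_i/\sqrt{\beta_i}$$
and by a component of $G$ that is independent of $(A_0,z)$. As $\rho\to\infty$, the law of $(y,z)$ approaches, in total variation, a law in which $z$ is standard Gaussian and independent of $y$. The convergence is uniform because $\beta_i\ge1/n$. Moreover,
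$$\Xi=\sum_{i\le r}z_i\big(\langle M,E_i\rangle-y_i\big)+\omega\sum_{i\le r}\frac{z_i^2}{\sqrt{\beta_i}}.$$
Under the product law, $M$ is also independent of $z$. The substitution $z\mapsto-z$ preserves this law, negates the first sum and fixes the second. The second sum is at least $\Xi_0$ whenever $\beta_r\le\beta$ and $\sum_{i\le r}z_i^2\ge r/2$. For large $n$ and $\rho$, the test therefore accepts with probability at least $0.48$.

Averaging Fact 3(d) over $\mathcal V$, $A_0$ and $G$ gives $0.48\le0.102e+e/100+e^{-n/2}$, which is false for large $n$. Hence $\gamma>\Xi_0/3=\Omega(\Delta_Fkn/(\varepsilon\sqrt s))$. ∎

## A Auxiliary Results

Both lemmas use the identity
$${\rm ex}_A(M)=\|M\|_F^2-2\langle A,M\rangle+\|A\|_{(k)}^2,\tag{14}$$
and the fact that this quantity is nonnegative when $M$ has rank at most $k$.

**Lemma 17.** *Let $B=A+\tau G$ with $G$ Gaussian. With probability $0.99$, every $M$ of rank at most $k$ satisfies*
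$${\rm ex}_A(M)\le2\,{\rm ex}_B(M)+O\big(kd\tau^2+k\tau\,{\rm opt}(A)\big).$$

*Proof.* Put $x={\rm ex}_A(M)$ and $\theta=\sigma_{k+1}(A)$. Let $r$ be the larger of $k$ and the number of singular values of $A$ above $\theta/2$. Then $(r-k)\theta^2\le4\,{\rm opt}(A)^2$. Let $\mathcal P$ project a matrix, on both sides, onto the top $r$ singular subspaces of $A$.

The matrices $A$, $\mathcal PA$ and $2A-\mathcal PA$ have the same top $k$ singular values. By (14),
$$2x={\rm ex}_{\mathcal PA}(M)+{\rm ex}_{2A-\mathcal PA}(M)\ge{\rm ex}_{\mathcal PA}(\mathcal PM)+\|M-\mathcal PM\|_F^2\ge\|M-\mathcal PM\|_F^2 .$$

Let $D=M-[A]_k$, which has rank at most $2k$, and let $\beta=\min\{\sqrt{2k}\,\theta,{\rm opt}(A)\}$. Then
$$x=\|D\|_F^2-2\langle A-[A]_k,D\rangle\ge\|D\|_F^2-2\beta\|D\|_F,$$
so $\|D\|_F\le2\beta+\sqrt x$. By the choice of $r$, we have $\sqrt r\,\beta\le4\sqrt k\,{\rm opt}(A)$.

By Fact 4, with probability $0.99$ we have $\|G\|=O(\sqrt d)$ and $\|\mathcal PG\|=O(\sqrt r)$. Decomposing $D=(M-\mathcal PM)+\mathcal PD$ into two matrices of rank at most $2k$ gives
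$$\langle G,D\rangle=O\big(\sqrt{kdx}+\sqrt{kr}\,(\beta+\sqrt x)\big)=O\big(\sqrt{kdx}+k\,{\rm opt}(A)\big).$$
Finally,
$$x=\|B-M\|_F^2-\|B-[A]_k\|_F^2+2\tau\langle G,D\rangle\le{\rm ex}_B(M)+2\tau\langle G,D\rangle .$$
The lemma follows from $O(\tau\sqrt{kdx})\le x/2+O(kd\tau^2)$. ∎

**Lemma 18.** *If $X=h_\lambda(B)$ and $M$ has rank at most $k$, then ${\rm ex}_B(M)\le2\,{\rm ex}_X(M)+8k\lambda^2$.*

*Proof.* By (14),
$${\rm ex}_B(M)+{\rm ex}_{2X-B}(M)=2\,{\rm ex}_X(M)+\|B\|_{(k)}^2+\|2X-B\|_{(k)}^2-2\|X\|_{(k)}^2 .$$
The matrices $B$, $X$ and $2X-B$ have the same singular values above $2\lambda$, and all their other singular values are at most $2\lambda$. So the last three terms total at most $8k\lambda^2$. Dropping the nonnegative term ${\rm ex}_{2X-B}(M)$ completes the proof. ∎
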